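# The Limits of Convex Certification for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a fully connected network classifies a dataset robustly, then some other network can be certified on it, at the same radius, by interval analysis alone. We ask whether this remains true for graph neural networks, and show that it fails even for far stronger verifiers.

For every $t$ and $\varepsilon$ we construct two graphs with $O(t/\varepsilon)$ vertices and features in $[-1,1]^2$. Message-passing networks separate them robustly at any radius below $1$. Yet no graph network of order at most $t$, whatever its width, depth and activations, can be certified on them at radius $\varepsilon$ by level $t$ of a sum-of-squares hierarchy with unlimited bound tightening. For interval analysis of message-passing networks, we determine the certifiable radii of every dataset exactly. Together these results show that, at every fixed level, the worst-case ratio between robust and certifiable radius for message passing on $n$-vertex graphs is $\Theta(n)$.

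## 1 Introduction

Graph neural networks are used to classify molecules, programs and transactions, and a growing literature aims to certify that their predictions withstand small changes to the input [ZG19, HZCM24]. The verifiers that scale are convex relaxations, which can fail to prove a true property [SYZ+19]. The usual remedy is to train or enlarge the network until the relaxation succeeds. This presupposes that a suitable network exists, which raises a basic question:

> *If some graph network classifies a dataset robustly, is there one that a convex relaxation can certify?*
>
> **(Certified Expressivity Question)**

For fully connected networks the answer is yes. [BMV20] proved that networks analyzed with intervals are universal approximators, and [WAPJ22] extended this to a wide class of activations. The known obstructions concern exactness. [MBV21] showed that interval analysis cannot certify a ReLU network on a three-point dataset at all radii below the optimum. [BMMV24] showed that no single-neuron relaxation is exact on all boxes for a network computing $\max(x,y)$. Both obstructions disappear once any slack is allowed. [MZV24] found networks on which multi-neuron relaxations fail, but also showed how to repair the failure by adding neurons.

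To our knowledge, the question has been open for graph networks, even for interval analysis. We answer it negatively, with an unbounded gap that no change to the network can close.

Our argument resembles that of Mirman, Baader and Vechev [MBV21]. They take a set of inputs on which a network must be constant, and pull the common value back through the analysis to a box containing none of those inputs. A graph network is constant on the relabellings of any graph. We pull that value back to a small box around a *different* graph.

**Main contributions.** We consider $l_\infty$ perturbations of the vertex features and prove the following.

- **General convex impossibility (Corollary 5.7).** There is a two-graph dataset on $O(t/\varepsilon)$ vertices on which no network of order at most $t$ can be certified at radius $\varepsilon$ and level $t$. This covers linear, multi-neuron and semidefinite relaxations. Adding branch-and-bound requires exponentially many branches (Corollary 5.8).
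- **Verifier-agnostic possibility (Proposition 5.6).** On the same dataset, ReLU message-passing networks attain every robust radius below $1$.
- **Exact interval threshold (Theorem 4.4).** A polynomial-time matching test decides whether a dataset has a message-passing classifier that interval analysis certifies at a given radius. The loss in radius is at most a factor $2n-1$, and no fixed level improves its order.

## 2 Problem Motivation

Verifiers trade precision for cost. Interval analysis [MGV18, G+18] bounds each neuron separately. Linear relaxations [ZWC+18, SYZ+19] retain linear relations between neurons. Multi-neuron [SGPV19] and semidefinite [RSL18] relaxations retain more, and branch-and-bound [W+21] adds case distinctions. Hardness results for such verifiers typically exhibit one bad network, and so do not prevent training from finding a good one. The same is true of the undecidability results for graph networks in [SL23].

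Graph networks have a well-known limit of their own: they cannot separate graphs that the Weisfeiler–Leman test identifies [XHLJ19, M+19]. The graphs of Cai, Fürer and Immerman [CFI92] defeat every fixed order of this test. Graphs of this kind also defeat sum-of-squares proofs of non-isomorphism [OWWZ14, SSC14], by way of Grigoriev's lower bound for parity [Gri01]. These are the closest technical precedents for Section 5, and we use both constructions.

They do not by themselves answer our question, because graphs that cannot be separated have no robust classifier either. Vertex features restore the power to separate [ACGL21], but the obvious choices fail. An adversary can erase a small difference between features, while a large difference helps the verifier as much as the network. Our new ingredient is a feature pattern that is almost symmetric, yet cannot be made symmetric by any perturbation of radius below $1$.

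## 3 Background

This section defines the networks and the verifiers that we study.

### 3.1 General Notation

An *input* $\mathbf G=(G,x)$ is a finite simple graph with vertex set $V$ and a feature $x_v\in\mathbb R^d$ at each vertex. We write $\Gamma(v)$ for the set of neighbors of $v$, and
$$\mathbb B_r(\mathbf G)=\{(G,y):\|y_v-x_v\|_\infty\le r\text{ for all }v\}.$$
A *dataset* is a finite list of inputs with labels $l\in\{-1,1\}$. A function $f$ is *$r$-robust* on it if $l\cdot f>0$ throughout $\mathbb B_r(\mathbf G)$ for each labelled input $(\mathbf G,l)$.

### 3.2 Graph Networks and Their Certification

**Definition 3.1.** A *message-passing network* (MPNN) computes
$$h^0_v=x_v,\qquad h^{\ell+1}_v=\varphi_\ell\Big(h^\ell_v,\sum_{u\in\Gamma(v)}h^\ell_u\Big),\qquad f(\mathbf G)=\psi\Big(\sum_{v\in V}h^L_v\Big),$$
with vector-valued states. It is a *ReLU MPNN* if the maps $\varphi_\ell$ and $\psi$ are ReLU networks.

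Our main lower bound applies to a larger class, essentially the tensor language of [GR22].

**Definition 3.2.** A *network of order $k\ge2$* is a finite sequence of *channels*. A channel $h$ has an arity $j\le k$ and assigns a real *neuron* $h(\bar v)$ to each tuple $\bar v\in V^j$. It takes one of three forms:

- *Input:* a coordinate of $x_v$, the adjacency indicator $A(u,v)$, or the indicator of $u=v$.
- *Pointwise:* $h(\bar v)=\varphi(h_1(\bar v_1),\dots,h_s(\bar v_s))$. Here $\varphi$ is any real function, the $h_i$ are earlier channels, and each $\bar v_i$ lists the entries of $\bar v$ at fixed positions.
- *Aggregation:* $h(\bar v)=\sum_{w\in V}h_1(\bar v,w)$ for an earlier channel $h_1$.

The last channel has arity $0$ and is called $\mathrm{out}$.

MPNNs have order $2$, as does softmax attention over the vertices. Higher-order graph networks have larger order [GR22]. The network may depend arbitrarily on the dataset.

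**Interval analysis.** Our weakest verifier keeps one box per vertex and round.

**Definition 3.3.** The *interval analysis* of an MPNN on $\mathbb B_r(\mathbf G)$ starts from the boxes $x_v+[-r,r]^d$. It replaces sums by sums of boxes, and replaces each map $\varphi_\ell,\psi$ by a box containing its image. For a ReLU MPNN this box is computed neuron by neuron. The label $l$ is *certified* if every point of the output interval has sign $l$.

**Convex verifiers.** To treat stronger verifiers together, fix a network of order $k\le t$ and a region $\mathbb B_r(\mathbf G)$. Regard each neuron as a free real variable.

A function of these variables is *local on* $W\subseteq V$ if it depends only on neurons whose tuples lie in $W$. It is *$t$-local* if it has such a *support* $W$ with $|W|\le t$. A *fact* is an inequality $g\ge0$ with $g$ $t$-local. Since $g$ need not be continuous, any constraint on these neurons is a fact.

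**Definition 3.4 (Level-$t$ Verifier).** The *axioms* are $1\ge0$, the bounds on the features, the values of the other input neurons, and the equations defining the pointwise neurons. From known facts $g_i\ge0$ the verifier may derive a fact $g\ge0$ whenever, identically,
$$g=\sum_i g_i\,p_i^2+\sum_j q_j\,\lambda_j. \tag{1}$$
Here each $p_i$ is a finite sum of $t$-local functions, each $q_j$ is $t$-local, and each $\lambda_j$ is the residual $h(\bar v)-\sum_w h_1(\bar v,w)$ of an aggregation. Any finite number of steps is allowed.

The verifier *refutes* a hypothesis about $\mathrm{out}$ if it derives $-1\ge0$ with that hypothesis as an extra axiom. It *certifies* the label $l$ if it refutes $l\cdot\mathrm{out}\le0$.

A *branch-and-bound refutation* is a binary tree whose inner nodes split on $t$-local predicates. At each leaf, the verifier derives $-1\ge0$ using also the decisions on the path to that leaf.

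**Proposition 3.5.**

(a) A fact local on $W$, $|W|\le t$, is derivable from any finite set of facts local on $W$ that imply it.

(b) A level-$t$ branch-and-bound refutation with at most $2^m$ leaves yields a refutation at level $t(m+1)$ without branching.

*(Proof in Appendix B.1.)*

By (a), the verifier can derive any valid relaxation of an activation from bounds on its input. Rule (1) with constant multipliers is linear programming duality. Hence level $k$ subsumes interval analysis and the single-neuron linear relaxations, with all intermediate bounds optimized. Level $jk$ subsumes $j$-neuron relaxations, as well as Sherali–Adams and sum-of-squares proofs of degree $j$.

## 4 Limits for Interval Analysis

We first determine what interval analysis can certify for MPNNs. The answer is a bottleneck analogue of the tree mover's distance of [CJ22].

**Definition 4.1.** For inputs $(G,x)$ and $(G',x')$, define relations on $V\times V'$ by
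$$R_0=\{(u,v):\|x_u-x'_v\|_\infty\le2r\},$$
$$R_{\ell+1}=\{(u,v)\in R_\ell: R_\ell\text{ contains a bijection }\Gamma(u)\to\Gamma(v)\}.$$
Let $R_\infty=\bigcap_\ell R_\ell$. The inputs are *$r$-linked* if $R_\infty$ contains a bijection $V\to V'$.

The sequence stabilizes within $|V||V'|$ steps, so bipartite matching tests linkage in polynomial time.

**Lemma 4.2 (Linked Inputs Overlap).** If $\mathbf G$ and $\mathbf G'$ are $r$-linked, then for every MPNN the output intervals on $\mathbb B_r(\mathbf G)$ and $\mathbb B_r(\mathbf G')$ intersect.

*Proof.* We show by induction on the round that the boxes at $u$ and $v$ intersect whenever $(u,v)\in R_\infty$. This holds initially since $R_\infty\subseteq R_0$.

For the step, match $\Gamma(u)$ to $\Gamma(v)$ inside $R_\infty$. Adding common points of matched boxes gives a common point of the two aggregated boxes. The two argument boxes of $\varphi_\ell$ therefore share a point, and its image lies in both new boxes. The bijection $V\to V'$ handles the readout in the same way. ∎

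**Lemma 4.3 (Unlinked Inputs Separate).** Suppose $\mathbf G$ is $r$-linked to none of $\mathbf H_1,\dots,\mathbf H_s$. Then some ReLU MPNN of polynomial size has output interval $\{1\}$ on $\mathbb B_r(\mathbf G)$ and $\{0\}$ on each $\mathbb B_r(\mathbf H_i)$. On every region its output interval lies in $[0,1]$.

*Proof Overview.* For each vertex $u$ of $G$ we keep a state that tests whether the current vertex could be related to $u$. Whenever a bijection is missing, Hall's theorem supplies a violated counting inequality. Such inequalities are monotone in the earlier tests, so intervals suffice to detect the violation. *(Full proof in Appendix A.)*

**Theorem 4.4 (Interval Threshold).** Some MPNN is certified on a dataset at radius $r$ by interval analysis if and only if no two oppositely labelled inputs are $r$-linked. In that case a ReLU MPNN of polynomial size suffices.

*Proof.* Lemma 4.2 gives necessity. For sufficiency, apply Lemma 4.3 to each positive input against all negative inputs. Run these networks in parallel, add their outputs and subtract $1/2$. ∎

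Edgeless inputs are $r$-linked exactly when their regions contain isomorphic inputs. Networks on sets therefore lose no radius. For general graphs the loss is at most linear.

**Corollary 4.5 (Linear Loss Suffices).** Suppose an MPNN is $\rho$-robust on a dataset whose graphs have at most $n$ vertices. Then interval analysis certifies some ReLU MPNN on it at radius $\rho/(2n-1)$.

*Proof Overview.* For a linked pair, the connected components of $R_\infty$ form a common equitable partition, as in the theory of fractional isomorphism [RSU94]. Making the features constant on each component renders the inputs indistinguishable. *(Full proof in Appendix A.)*

## 5 Robust Graph Classifiers Need Not Be Certifiable

We now turn to arbitrary orders and levels. The induction of [MBV21] maintains that one box lies in the relative interior of another. This gives no fixed margin, and it is specific to boxes. Ours maintains that every fact about one graph holds for values borrowed, a few vertices at a time, from the network's run on a second graph.

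### 5.1 Local Relabellings

For a vertex set $U$, write $\partial U$ for the set of edges leaving it, and abbreviate $\partial\{a\}$ to $\partial a$. We use the existence of cubic expanders [Bol88]. There is a constant $0<\gamma\le1$ such that, for every even $N\ge4$, some connected cubic graph on $N$ vertices has $|\partial U|\ge\gamma|U|$ whenever $|U|\le N/2$.

Fix $t\ge2$ and an odd number $M$. Let $N$ be the least even integer with $N\ge90t/\gamma$. Fix such a graph $K$ on $N$ vertices, with edge set $E$ and a distinguished vertex $a_0$.

For $s\in\mathbb Z_{2M}$, let $c_s$ be the point at arclength $4s/M$ from $(1,0)$ along the boundary of $[-1,1]^2$. Then
$$\|c_s\|_\infty=1,\qquad c_{s+M}=-c_s,\qquad\|c_{s+1}-c_s\|_\infty\le4/M. \tag{2}$$

**Definition 5.1.** The inputs $\mathbf G_+$ and $\mathbf G_-$ have three kinds of vertices.

- *Ports:* for each $e\in E$ and $b\in\mathbb Z_2$, a vertex $[e,b]$ with feature $0$.
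- *Ring vertices:* for each $e\in E$ and $s\in\mathbb Z_{2M}$, a vertex $(e,s)$ with feature $c_s$. It is adjacent to $(e,s+M)$ and to $[e,s\bmod2]$.
- *Checks:* for each vertex $a$ of $K$ and each $\bar b\in\mathbb Z_2^{\partial a}$ of even sum, a vertex $\langle a,\bar b\rangle$ with feature $0$. It is adjacent to the three ports $[e,b_e]$.

The only difference is that in $\mathbf G_-$ the checks at $a_0$ have odd sum instead.

The ports and checks form the construction of [CFI92]. Each graph has $n=N(3M+7)$ vertices. We divide them into *blocks*: the ports and ring vertices of one edge $e$, or the four checks at one vertex $a$.

Let $(\mathbf G,\mathbf G')$ be these two inputs in either order. For $\xi\in\mathbb Z_2^E$ define
$$\pi_\xi[e,b]=[e,b+\xi_e],\qquad\pi_\xi(e,s)=(e,s+\xi_e),\qquad\pi_\xi\langle a,\bar b\rangle=\langle a,\bar b+\xi|_{\partial a}\rangle,$$
where $\xi_e$ is read as $0$ or $1$ in the middle formula. A check of $G$ at $a$ is sent to a vertex of $G'$ exactly when
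$$\sum_{e\in\partial a}\xi_e\equiv\mathbf 1[a=a_0]\pmod2. \tag{3}$$

Call $\xi$ *admissible* for $W\subseteq V(G)$ if (3) holds at every $a$ that has a check in $W$. Let $E(W)$ consist of the edges of the ports and ring vertices in $W$, together with $\partial a$ for every such $a$. Then $|E(W)|\le3|W|$. Both admissibility and $\pi_\xi|_W$ depend only on $\xi|_{E(W)}$.

**Lemma 5.2 (Local Relabelling).** If $\xi$ is admissible for $W$, then $\pi_\xi$ is injective on $W$, preserves adjacency and non-adjacency, and changes features by at most $4/M$. If $W$ is a block, it is mapped onto the corresponding block of $G'$.

*Proof.* The map is a translation within each block. Adjacency is decided by the conditions $s'=s+M$, $s\equiv b\pmod2$ and $b_e=b$. Adding $\xi_e$ to both sides preserves each of them. The bound on the features is (2). ∎

The equations (3) sum to $0\equiv1$, so no $\xi$ is admissible everywhere. Low-degree reasoning does not detect this. Let $\mathrm{bad}_a(\xi)$ be the indicator that (3) fails at $a$. The *degree* of a function on $\mathbb Z_2^E$ is its degree as a multilinear polynomial.

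**Lemma 5.3 (Parity Pseudo-Expectation [Gri01, Sch08]).** There is a linear functional $\tilde{\mathbb E}$ on the real functions on $\mathbb Z_2^E$ with $\tilde{\mathbb E}[1]=1$ such that, for all $p$ of degree at most $9t$ and all $a$,
$$\tilde{\mathbb E}[p^2]\ge0\qquad\text{and}\qquad\tilde{\mathbb E}[p\cdot\mathrm{bad}_a]=0.$$

We include the short proof in Appendix B.1 to fix the constants.

### 5.2 Inversion With Respect to Local Relabellings

Fix a network $f$ of order $k\le t$, and write $h'(\bar v')$ for the true values of its neurons on $\mathbf G'$. We pull them back to $G$ by setting
$$\hat h(\bar v)(\xi)=\begin{cases}h'(\pi_\xi\bar v)&\text{if }\xi\text{ is admissible for the entries of }\bar v,\\0&\text{otherwise.}\end{cases}$$
For a function $g$ of the neurons, let $\hat g(\xi)$ be its value under this substitution. If $g$ is local on $W$, then $\hat g$ depends only on $\xi|_{E(W)}$.

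Let $|W|\le t$. For $\alpha\in\mathbb Z_2^{E(W)}$, let $1_\alpha$ be the indicator that $\xi$ extends $\alpha$. Call $\alpha$ *live* if $\tilde{\mathbb E}[1_\alpha]>0$. We fix a support for every fact, taking the evident one for axioms. A fact $g\ge0$ with support $W$ *survives* if $\hat g(\alpha)\ge0$ for every live $\alpha\in\mathbb Z_2^{E(W)}$.

**Lemma 5.4 (Local Inversion).** Let $r\ge4/M$. Every axiom for $\mathbb B_r(\mathbf G)$ survives, and so does every fact derived at level $t$ from surviving facts.

*Proof Overview.* *(Full proof in Appendix B.2.)* There is one case for each form of channel, and one for the derivation rule.

*Case (Input and Pointwise).* Live assignments are admissible. On the vertices of an axiom, the pulled-back values are therefore part of a true run, with features within $r$ of those of $\mathbf G$.

*Case (Aggregation).* No single relabelling covers the whole sum. Each block can be relabelled separately, however, and its contribution does not depend on the bijection used. The residual therefore vanishes under $\tilde{\mathbb E}$.

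*Case (Derivation).* We multiply (1) by $1_\alpha$ and apply $\tilde{\mathbb E}$. Survival is re-established for every live assignment at each step, so the degree does not accumulate with the length of the derivation.

### 5.3 Impossibility for Invariant Networks

The inversion lemma shows that the verifier can never rule out the value taken on the other graph.

**Theorem 5.5 (Invariance Induces Imprecision).** Let $f$ be any network of order at most $t$, and let $r\ge4/M$. On $\mathbb B_r(\mathbf G)$, the level-$t$ verifier cannot refute any hypothesis about $\mathrm{out}$ that the value $f(\mathbf G')$ satisfies.

*Proof.* The neuron $\mathrm{out}$ has the empty tuple, so its pull-back is the constant $f(\mathbf G')$. The hypothesis therefore survives. By Lemma 5.4 and induction, every derivable fact survives.

Every support has a live assignment, because $\sum_\alpha\tilde{\mathbb E}[1_\alpha]=1$. Hence $-1\ge0$ does not survive and cannot be derived. ∎

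### 5.4 Implications and Corollaries

It remains to show that the two graphs can be separated robustly. Give $\mathbf G_\pm$ the label $\pm1$.

**Proposition 5.6 (Robust Classifiers Exist).** For every $\rho<1$, some ReLU MPNN equals $1$ on $\mathbb B_\rho(\mathbf G_+)$ and $-1$ on $\mathbb B_\rho(\mathbf G_-)$.

*Proof.* Read the perturbed feature of $(e,s)$ as a complex number $z_{e,s}$. Each ring vertex computes
$$\delta_{e,s}=z_{e,s}-z_{e,s+M}.$$
By (2), $|\delta_{e,s}|\ge2-2\rho$. Each port then computes the product over its $M$ ring neighbors,
$$\mu_{e,b}=\prod_{s\equiv b\ (\mathrm{mod}\ 2)}\delta_{e,s}.$$
Since $M$ is odd, $s\mapsto s+M$ exchanges the even and odd indices. It also negates each of the $M$ factors. Thus $\mu_{e,1}=-\mu_{e,0}$, whatever the perturbation.

Each check multiplies the values of its three ports. All four checks at $a$ obtain the same number $\nu_a=\pm\prod_{e\in\partial a}\mu_{e,0}$, where the minus sign occurs only at $a_0$ in $G_-$. Put
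$$P=\prod_a\nu_a,\qquad Q=\prod_e\mu_{e,0}^2.$$
Every edge of $K$ has two ends, so $P=\pm Q$ on $\mathbb B_\rho(\mathbf G_\pm)$. The output $\operatorname{Re}(P\overline Q)=\pm|Q|^2$ therefore has the correct sign and is bounded away from zero.

These steps form an MPNN with continuous maps. Each vertex first learns its kind from its degree, which is $2$, $3$ or $M+4$, so messages can be restricted to one kind of sender. By Newton's identities, a product of $j$ numbers is a polynomial in their first $j$ power sums, and aggregation supplies these. The readout obtains the power sums of the $\nu_a$ by summing over checks and dividing by $4$. It obtains those of the $\mu_{e,0}^2$ by summing over ports and dividing by $2$.

All states on the two regions lie in compact sets. Replacing each map by a sufficiently close ReLU approximation on a compact neighborhood [LLPS93] keeps the output's sign and a positive margin. Finally, scale the output and clip it to $[-1,1]$. ∎

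**Corollary 5.7 (Certifiable Classifiers Need Not Exist).** For all $t\ge2$ and $0<\varepsilon<1$ there is a dataset of two graphs, with $O(t/\varepsilon)$ vertices and features in $[-1,1]^2$, such that:

1. for every $\rho<1$, some ReLU MPNN is $\rho$-robust on it;
2. if a network of order at most $t$ classifies both graphs correctly, then the level-$t$ verifier certifies neither at radius $\varepsilon$.

*Proof.* Take $M$ to be the least odd integer at least $4/\varepsilon$, so that $n=N(3M+7)=O(t/\varepsilon)$. The first claim is Proposition 5.6. For the second, let $\mathbf G$ have label $l$. Then $l\cdot f(\mathbf G')<0$, so by Theorem 5.5 the hypothesis $l\cdot\mathrm{out}\le0$ cannot be refuted. ∎

For fixed $t$, certification on these datasets fails at radius $O(1/n)$. With Corollary 4.5, the worst-case ratio between robust and certifiable radius for MPNNs is therefore $\Theta(n)$ at every fixed level.

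**Corollary 5.8 (Exponential Branching).** For all $t\ge2$, $m\ge1$ and $0<\varepsilon<1$, Corollary 5.7 holds with $n=O(tm/\varepsilon)$ vertices even if the verifier may use branch-and-bound with $2^m$ leaves. Thus $2^{\Omega(\varepsilon n/t)}$ leaves are needed for every network of order at most $t$.

*Proof.* Apply Corollary 5.7 at level $t(m+1)$, and use Proposition 3.5(b). ∎

The graph analogue of the approximation theorem of [BMV20] also fails. Let $f^*$ be the network of Proposition 5.6 with $\rho=\varepsilon$. Suppose a network $f$ of order at most $t$ is within $\eta$ of $f^*$ at $\mathbf G_+$. By Theorem 5.5, every level-$t$ upper bound for $f$ on $\mathbb B_\varepsilon(\mathbf G_-)$ is at least $1-\eta$, although $f^*$ equals $-1$ on that whole region.

## 6 Discussion and Future Work

The obstruction comes from weight sharing. A fully connected network could classify our two inputs by reading one entry of the adjacency matrix, and intervals would certify it at any radius.

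Our lower bound is a worst-case statement about feature perturbations. It does not cover statistical certificates, or verifiers with non-local rules such as Gaussian elimination modulo $2$. The test in Theorem 4.4 can be run on any dataset, and would show how often the interval barrier binds in practice. For growing $t$, our bounds on the worst-case loss are $\Omega(n/t)$ and $O(n)$, and we do not know which is closer to the truth.

## 7 Conclusion

For graph networks, the existence of a robust classifier does not imply the existence of a certifiable one. Two graphs suffice to defeat every network of bounded order and every fixed level of convex relaxation. Interval analysis of message-passing networks has an exact and efficiently computable threshold, and its worst-case loss is already of optimal order among these verifiers.

## References

- [ACGL21] R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
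- [BMMV24] M. Baader, M. Müller, Y. Mao, M. Vechev. Expressivity of ReLU-networks under convex relaxations. ICLR, 2024.
- [BMV20] M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR, 2020.
- [Bol88] B. Bollobás. The isoperimetric number of random regular graphs. European J. Combin. 9, 1988.
- [BW01] E. Ben-Sasson, A. Wigderson. Short proofs are narrow: resolution made simple. J. ACM 48, 2001.
- [CFI92] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.
- [CJ22] C.-Y. Chuang, S. Jegelka. Tree mover's distance: bridging graph metrics and stability of graph neural networks. NeurIPS, 2022.
- [G+18] S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
- [GR22] F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.
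- [Gri01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. 259, 2001.
- [HZCM24] C. Hojny, S. Zhang, J. Campos, R. Misener. Verifying message-passing neural networks via topology-based bounds tightening. ICML, 2024.
- [LLPS93] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6, 1993.
- [M+19] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
- [MBV21] M. Mirman, M. Baader, M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.
- [MGV18] M. Mirman, T. Gehr, M. Vechev. Differentiable abstract interpretation for provably robust neural networks. ICML, 2018.
- [MZV24] Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.
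- [OWWZ14] R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA, 2014.
- [RSL18] A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2018.
- [RSU94] M. Ramana, E. Scheinerman, D. Ullman. Fractional isomorphism of graphs. Discrete Math. 132, 1994.
- [Sch08] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS, 2008.
- [SGPV19] G. Singh, R. Ganvir, M. Püschel, M. Vechev. Beyond the single neuron convex barrier for neural network certification. NeurIPS, 2019.
- [SL23] M. Sälzer, M. Lange. Fundamental limits in formal verification of message-passing neural networks. ICLR, 2023.
- [SSC14] A. Snook, G. Schoenebeck, P. Codenotti. Graph isomorphism and the Lasserre hierarchy. arXiv:1401.0758, 2014.
- [SYZ+19] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.
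- [W+21] S. Wang et al. Beta-CROWN: efficient bound propagation with per-neuron split constraints for neural network robustness verification. NeurIPS, 2021.
- [WAPJ22] Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. POPL, 2022.
- [XHLJ19] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
- [ZG19] D. Zügner, S. Günnemann. Certifiable robustness and robust training for graph convolutional networks. KDD, 2019.
- [ZWC+18] H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS, 2018.

## A Extended Proofs for Interval Analysis Results

This appendix completes the arguments outlined in Section 4.

**Proof of Lemma 4.3.** Let $\mathrm{cl}(z)=1-\mathrm{ReLU}(1-\mathrm{ReLU}(z))$. Interval analysis sends $[z_1,z_2]$ to $[\mathrm{cl}(z_1),\mathrm{cl}(z_2)]\subseteq[0,1]$. Define
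$$\mathrm{OR}(z_1,\dots,z_j)=\mathrm{cl}\Big(\sum_i z_i\Big),\qquad\mathrm{AND}(z_1,\dots,z_j)=\mathrm{cl}\Big(\sum_i z_i-j+1\Big).$$
Suppose all argument intervals lie in $[0,1]$. Then OR gives $\{1\}$ if some argument is $\{1\}$, and $\{0\}$ if all are $\{0\}$. The dual statements hold for AND.

Write $R_\ell^{\mathbf H}$ for the relations between $\mathbf G$ and $\mathbf H\in\{\mathbf H_1,\dots,\mathbf H_s\}$. For each $u\in V(G)$ we construct states $T_u^\ell$ whose intervals satisfy three conditions:

(i) they always lie in $[0,1]$;

(ii) on $\mathbb B_r(\mathbf G)$, the interval at the vertex $u$ is $\{1\}$;

(iii) on $\mathbb B_r(\mathbf H)$, the interval at $v$ is $\{0\}$ whenever $(u,v)\notin R_\ell^{\mathbf H}$.

*Base Case.* At a vertex with feature $y$, put
$$T_u^0=\mathrm{cl}\Big(1-C\sum_{i=1}^d\big[\mathrm{ReLU}(y_i-x_{u,i}-r)+\mathrm{ReLU}(x_{u,i}-r-y_i)\big]\Big).$$
On the box of $u$, every ReLU in the sum has interval $\{0\}$. If $(u,v)\notin R_0^{\mathbf H}$, then on the box of $v$ one of them has a positive lower bound. There are finitely many such pairs, so a large $C$ gives (iii).

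*Induction Step.* Let $U$ be a neighborhood in $G$, or $V(G)$ itself. Consider each $\mathbf H$, and each $Y$ that is a neighborhood in $H$ or $V(H)$ itself. Suppose $|Y|\le|U|$ and $R_\ell^{\mathbf H}$ contains no bijection $U\to Y$. By Hall's theorem, some $S\subseteq U$ is related to fewer than $|S|$ elements of $Y$. Collect one such set per case in a family $\mathcal S$.

For a vertex set $Y$ of the input graph, let $\mathrm{Match}_U^\ell(Y)$ be the AND of
$$\mathrm{cl}\big(|U|+1-|Y|\big)\qquad\text{and}\qquad\mathrm{cl}\Big(\sum_{w\in Y}\mathrm{OR}_{u\in S}\,T_u^\ell(w)-|S|+1\Big)\quad(S\in\mathcal S).$$

On $\mathbb B_r(\mathbf G)$ with $Y=U$, the first term is $1$. By (i) and (ii), each sum has lower bound at least $|S|$. The result is $\{1\}$.

Now consider $\mathbb B_r(\mathbf H)$ and a set $Y$ as above, with no bijection $U\to Y$ in $R_\ell^{\mathbf H}$. If $|Y|>|U|$, the first term is $0$. Otherwise, by (i) and (iii), some sum has upper bound at most $|S|-1$. In both cases the result is $\{0\}$.

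Hence
$$T_u^{\ell+1}(v)=\mathrm{AND}\big(T_u^\ell(v),\ \mathrm{Match}^\ell_{\Gamma(u)}(\Gamma(v))\big)$$
satisfies (i)–(iii). This is one round of message passing, provided that the previous round also stores the ORs and the constant $1$.

Once all the relations have stabilized, output $\mathrm{Match}^\ell_{V(G)}$ applied to the whole vertex set. The number of rounds and the sizes of the families $\mathcal S$ are polynomial in the size of the inputs. ∎

**Proof of Corollary 4.5.** Let $r=\rho/(2n-1)$, and suppose that oppositely labelled inputs $\mathbf G,\mathbf G'$ are $r$-linked. View $R_\infty$ as a bipartite graph on $V\sqcup V'$ and consider its connected components.

If $(u,v)\in R_\infty$, the bijection $\Gamma(u)\to\Gamma(v)$ preserves components. So $u$ and $v$ have equally many neighbors in each component. By connectivity, this holds for any two vertices of one component. The bijection $V\to V'$ shows that every component has equally many vertices in $G$ and in $G'$.

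Two vertices of one component are joined by at most $2n-1$ pairs from $R_0$. Their features thus differ by at most $2r(2n-1)=2\rho$. Replace all features in each component by the center of their bounding box, which moves each by at most $\rho$.

By induction on the round, the states of any MPNN are now constant on components. The two readout sums agree, which contradicts $\rho$-robustness. So no such pair is $r$-linked, and Theorem 4.4 applies. ∎

## B Extended Proofs for General Impossibility Results

### B.1 Proofs for Verifier and Parity Lemmas

**Proof of Proposition 3.5.** (a) Suppose $g\ge0$ wherever $g_1,\dots,g_s\ge0$. At a point where $g<0$, let $i$ be the least index with $g_i<0$, and set $p_i=\sqrt{g/g_i}$ there. Set all other values of the $p_i$ to zero. Then
$$g=1\cdot\big(\sqrt{\max(g,0)}\big)^2+\sum_i g_ip_i^2,$$
and every function involved is local on $W$.

(b) We follow the size–width argument of [BW01]. We induct on the number of leaves, allowing any set of $t$-local axioms. A single leaf needs no argument.

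Otherwise, let $\chi$ be the indicator of the root decision that leads to the smaller subtree. That subtree has at most $2^{m-1}$ leaves. By induction there is a level-$tm$ refutation that uses the extra axiom $\chi-1\ge0$.

Multiply each of its lines by $\chi$. An original axiom $g$ becomes $g\chi^2$, which is derivable, and the extra axiom becomes $0$. An instance of (1) becomes
$$\chi g=\sum_i(\chi g_i)p_i^2+\sum_j(\chi q_j)\lambda_j,$$
which is valid at level $t(m+1)$. The last line is $-\chi\ge0$, the decision that leads to the other subtree. That subtree has fewer leaves than the whole tree, so induction completes the refutation at level $t(m+1)$. ∎

**Proof of Lemma 5.3.** For $S\subseteq E$ let $\chi_S(\xi)=(-1)^{\sum_{e\in S}\xi_e}$. These functions form a basis, and those with $|S|\le j$ span the functions of degree at most $j$.

Suppose $S$ is a cut with $|S|\le18t$. Since $K$ is connected, $S$ determines its two sides. By expansion, the smaller side $U(S)$ has at most $18t/\gamma\le N/5$ vertices. Put $\tilde{\mathbb E}[\chi_S]=-1$ if $a_0\in U(S)$, and $\tilde{\mathbb E}[\chi_S]=1$ otherwise. For all other $S$ put $\tilde{\mathbb E}[\chi_S]=0$. The empty cut gives $\tilde{\mathbb E}[1]=1$.

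Call two sets of at most $9t$ edges equivalent if their symmetric difference is a cut. Choose a representative $S_0$ of each class. For $S,T$ in that class, the set $U(S\triangle S_0)\triangle U(T\triangle S_0)$ has boundary $S\triangle T$ and at most $2N/5$ vertices. It therefore equals $U(S\triangle T)$, which gives
$$\tilde{\mathbb E}[\chi_S\chi_T]=\tilde{\mathbb E}[\chi_{S\triangle S_0}]\,\tilde{\mathbb E}[\chi_{T\triangle S_0}].$$
For inequivalent $S,T$ the left side is zero. So for $p=\sum_{|S|\le9t}p_S\chi_S$,
$$\tilde{\mathbb E}[p^2]=\sum_{S_0}\Big(\sum_{S\sim S_0}p_S\,\tilde{\mathbb E}[\chi_{S\triangle S_0}]\Big)^2\ge0.$$

Finally, write $\mathrm{bad}_a=\frac12(1-\sigma_a\chi_{\partial a})$, where $\sigma_a=-1$ if $a=a_0$ and $\sigma_a=1$ otherwise. Let $|S|\le9t$, so that $|S\triangle\partial a|\le18t$. Either neither of $S$ and $S\triangle\partial a$ is a cut, or both are. In the latter case $U(S\triangle\partial a)=U(S)\triangle\{a\}$, because $N/5+1<N/2$. In both cases $\tilde{\mathbb E}[\chi_S\chi_{\partial a}]=\sigma_a\tilde{\mathbb E}[\chi_S]$, and hence $\tilde{\mathbb E}[\chi_S\,\mathrm{bad}_a]=0$. ∎

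### B.2 Proof of the Inversion Lemma

**Proof of Lemma 5.4.** The pull-back of a sum of $t$-local functions has degree at most $3t$, as does each indicator $1_\alpha$. In particular, $\tilde{\mathbb E}[1_\alpha]=\tilde{\mathbb E}[1_\alpha^2]\ge0$.

If $\alpha\in\mathbb Z_2^{E(W)}$ is not admissible for $W$, then $1_\alpha=1_\alpha\,\mathrm{bad}_a$ for some $a$, so $\tilde{\mathbb E}[1_\alpha]=0$. Hence live assignments are admissible. The axiom $1\ge0$ survives trivially.

*Case (Input).* Let $\alpha$ be live on the support of the axiom. By Lemma 5.2, the pulled-back adjacency and equality indicators agree with those of $G$. The pulled-back feature at $v$ lies within $4/M\le r$ of $x_v$.

*Case (Pointwise).* Let $W$ be the set of entries of $\bar v$. A live $\alpha$ is admissible for $W$, and hence for every subset of $W$. So $\hat h(\bar v)=h'(\pi_\alpha\bar v)$ and $\hat h_i(\bar v_i)=h_i'(\pi_\alpha\bar v_i)$ for all $i$. These values satisfy the defining equation, because the run on $\mathbf G'$ satisfies it at the tuple $\pi_\alpha\bar v$.

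*Case (Aggregation).* Let $\lambda=h(\bar v)-\sum_wh_1(\bar v,w)$. We claim that
$$\tilde{\mathbb E}[p\,\hat\lambda]=0\qquad\text{for all }p\text{ of degree at most }6t. \tag{4}$$

For a block $B$ of $G$, let $B'$ be the corresponding block of $G'$. If $\xi$ is admissible for the entries of $\bar v$, put
$$\Delta_B(\xi)=\sum_{w'\in B'}h_1'(\pi_\xi\bar v,w')-\sum_{w\in B}\hat h_1(\bar v,w)(\xi).$$
Otherwise put $\Delta_B(\xi)=0$.

We have $\hat\lambda=\sum_B\Delta_B$. For admissible $\xi$, this is the aggregation equation of the run on $\mathbf G'$. For all other $\xi$, both sides are zero.

Since $\bar v$ has at most $k-1$ entries, $\Delta_B$ depends on at most $3(k-1)+3\le3t$ variables. By Lemma 5.2, it vanishes whenever $\xi$ is admissible for $B$. Thus $\Delta_B=0$ for the block of an edge, and $\Delta_B=\Delta_B\,\mathrm{bad}_a$ for the block of checks at $a$. The product $p\,\Delta_B$ has degree at most $9t$, so Lemma 5.3 gives (4).

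*Case (Derivation).* Let $g$ be obtained by (1) from surviving facts $g_i\ge0$, and let $\alpha$ be live on the support of $g$. Since (1) is an identity, it holds for the pulled-back values at every $\xi$.

Write $\hat g_i=\sum_\beta\hat g_i(\beta)1_\beta$, where $\beta$ ranges over the assignments for the support of $g_i$. Multiplying (1) by $1_\alpha$ and applying $\tilde{\mathbb E}$ gives
$$\hat g(\alpha)\,\tilde{\mathbb E}[1_\alpha]=\sum_{i,\beta}\hat g_i(\beta)\,\tilde{\mathbb E}[1_\alpha1_\beta\hat p_i^2]+\sum_j\tilde{\mathbb E}[1_\alpha\hat q_j\hat\lambda_j].$$
The last sum vanishes by (4). Each term of the first sum falls into one of two cases.

- If $\beta$ is live, then $\hat g_i(\beta)\ge0$ by assumption. Also $\tilde{\mathbb E}[1_\alpha1_\beta\hat p_i^2]=\tilde{\mathbb E}[(1_\alpha1_\beta\hat p_i)^2]\ge0$ by Lemma 5.3.
- If $\beta$ is not live, then $\tilde{\mathbb E}[1_\beta^2]=0$. The form $(p,q)\mapsto\tilde{\mathbb E}[pq]$ is positive semidefinite in degree at most $9t$. The Cauchy–Schwarz inequality, applied to $1_\beta$ and $1_\alpha\hat p_i^2$, shows that the term is zero.

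Hence $\hat g(\alpha)\,\tilde{\mathbb E}[1_\alpha]\ge0$. Since $\alpha$ is live, $\hat g(\alpha)\ge0$, and the fact $g\ge0$ survives. ∎
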